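\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{lettrine}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\LARGE Robustness of the Kernel Risk-Sensitive Loss: A One-Sample Proof and the Worst-Case Error for a Scalar Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{kernel risk-sensitive loss} (KRSL) is a bounded cost designed for estimation in impulsive noise. Chen \emph{et al.} proved that its minimizer stays within an explicit distance of a true scalar weight, however large the outliers are, provided that more than half of the samples have bounded noise and inputs bounded away from zero, and that the kernel bandwidth exceeds a threshold. We give a simpler proof, with the same threshold and the same bound. One pigeonhole step selects a single sample, and the triangle inequality at that sample gives the result. The proof also covers weight vectors when every direction is excited by such a majority. By a separate argument, we determine the exact worst-case error in the scalar setting, taken over all sample sizes with a given fraction of outliers.
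\end{abstract}

\section{Introduction}
\lettrine[lines=2]{B}{OUNDED} loss functions are a standard protection against impulsive noise, because they limit what any one sample can add to the cost. In robust statistics their minimizers are studied as redescending M-estimators. Huber computed their finite sample breakdown point in the location model \cite{huber}, and Klooster and Nielsen gave a corresponding condition for asymptotic boundedness \cite{klooster}. In signal processing, examples include the loss behind the \emph{maximum correntropy criterion} (MCC) and the \emph{kernel risk-sensitive loss} (KRSL) of Chen, Xing, Xu, Zhao, Zheng and Pr\'incipe \cite{krsl}.

\par The main theorem of \cite{krsl} is its Theorem 2, an explicit error bound for the \emph{minimum KRSL} (MKRSL) estimate of a scalar weight. (Of the other theorems there, one is the stationarity equation and two are quoted from earlier work.) Its proof takes a weight far from the true one, bounds the error of every low-noise sample from below, splits the cost into two parts, and passes to the cost of the true weight through a chain of four inequalities. The same scheme was later used for the MCC in an errors-in-variables model \cite{mcc} and for multi-kernel correntropy \cite{li}. Bako \cite{bako} treated weight vectors for a class of correntropy criteria by a longer argument, which also estimates the two costs separately and leads to different constants. The scheme of \cite{krsl,mcc,li} is the simplest earlier proof that we know.

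\par In this paper, we prove the theorem without estimating either cost. We compare the two weights sample by sample, which produces $N$ positive numbers with sum at most $N$. Among any $M$ of them, one is at most $N/M$, and the corresponding sample alone locates the weight. The selection step is the pigeonhole form of Markov's inequality. The comparison with the true weight is already in \cite{krsl}, and the idea of controlling a fit through uncontaminated samples with small residuals is familiar from breakdown proofs such as Rousseeuw's \cite{lms}. Our contribution to the proof is the sample-wise pairing, which yields the exact constant of \cite{krsl} in one step. As a supplement, we find the best constant that does not depend on the sample size in the scalar case.

\par Section II fixes the model and the notation. Section III contains the theorem and its complete proof, followed by the two supplements, and Section IV concludes. The Appendix is needed only for the best constant.

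\section{KERNEL RISK-SENSITIVE LOSS}
\subsection{Background on the MKRSL Criterion}
The data are $N$ input-response pairs related by
\begin{equation}
d(i)=W_0^TX(i)+v(i),\qquad i=1,\dots,N,
\end{equation}
where $W_0\in\mathbb{R}^m$ is the true weight, $X(i)\in\mathbb{R}^m$ is the input and $v(i)$ is the noise. No probabilistic assumption is made. A candidate weight $W$ has errors $e(i)=d(i)-W^TX(i)$ and cost
\begin{equation}
J(W)=\frac{1}{N\lambda}\sum_{i=1}^N\exp\big(\lambda(1-\kappa_\sigma(e(i)))\big),
\end{equation}
where $\kappa_\sigma(t)=\exp(-t^2/(2\sigma^2))$, $\sigma>0$ is the kernel bandwidth and $\lambda>0$ is the risk-sensitive parameter. We write $W_{MKRSL}$ for any global minimizer of $J$.

\subsection{Normalized Loss}
The cost $J(W)$ is a strictly increasing affine function of $\sum_i\ell(e(i))$, where
\begin{equation}\label{eq:ell}
\ell(t)=\frac{\exp\big(\lambda(1-\kappa_\sigma(t))\big)-1}{\exp(\lambda)-1}.
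\end{equation}

\par \emph{Property 1}: The function $\ell$ is even, and it is an increasing bijection from $[0,\infty)$ onto $[0,1)$, with inverse
\begin{equation}\label{eq:inv}
\ell^{-1}(y)=\sigma\sqrt{-2\log\big(1-\tfrac1\lambda\log[1+y(\exp(\lambda)-1)]\big)}.
\end{equation}
\par \emph{Proof}: The kernel is even and decreases continuously from $1$ towards $0$ on $[0,\infty)$. Solving $\ell(t)=y$ for $t$ gives \eqref{eq:inv}.\hfill$\blacksquare$

\section{ROBUSTNESS ANALYSIS}
\subsection{The Error Bound and Its Proof}
Let $m=1$, fix $\varepsilon_v>0$, and put $I=\{i:|v(i)|\le\varepsilon_v\}$. We call the samples in $I$ \emph{inliers} and the others \emph{outliers}. The assumptions are those of \cite{krsl}.

\par \emph{Assumption 1}: The number $M=|I|$ satisfies $N/2<M<N$.

\par \emph{Assumption 2}: There is a constant $c>0$ with $|X(i)|\ge c$ for all $i\in I$.

\par Write $q=(N-M)/M\in(0,1)$ and
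\begin{align*}
A&=\exp(\lambda)-q(\exp(\lambda)-1),\\
B&=\exp\big(\lambda(1-\kappa_\sigma(\varepsilon_v))\big)+q(\exp(\lambda)-1).
\end{align*}

\par \emph{Theorem 1 (Theorem 2 of \cite{krsl})}: Let $m=1$, let Assumptions 1 and 2 hold, and suppose that
\begin{equation}\label{eq:band}
\sigma>\frac{\varepsilon_v}{\sqrt{-2\log\big(1-\frac1\lambda\log A\big)}}.
\end{equation}
Then every $W$ with $J(W)\le J(W_0)$, and in particular $W_{MKRSL}$, satisfies $|W-W_0|\le\xi$, where
\begin{equation}\label{eq:xi}
\xi=\frac1c\left(\sqrt{-2\sigma^2\log\big(1-\tfrac1\lambda\log B\big)}+\varepsilon_v\right).
\end{equation}

\par \emph{Proof}: The square bracket in \eqref{eq:inv} equals $A$ at $y=1-q$ and $B$ at $y=\ell(\varepsilon_v)+q$. So \eqref{eq:band} says that $\ell(\varepsilon_v)<1-q$, and \eqref{eq:xi} says that $c\,\xi=\ell^{-1}(\ell(\varepsilon_v)+q)+\varepsilon_v$.

\par The $N$ numbers
\begin{equation}\label{eq:pair}
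a(i)=1+\ell(e(i))-\ell(v(i))
\end{equation}
are positive because $0\le\ell<1$, and their sum is at most $N$ because $J(W)\le J(W_0)$. Hence one of the $M$ indices $j\in I$ has $a(j)\le N/M=1+q$. For this index $\ell(e(j))\le\ell(\varepsilon_v)+q$, and since $(W-W_0)X(j)=v(j)-e(j)$,
\begin{equation}
\begin{aligned}
c\,|W-W_0|&\le|e(j)|+|v(j)|\\
&\le\ell^{-1}\big(\ell(\varepsilon_v)+q\big)+\varepsilon_v=c\,\xi.\qquad\blacksquare
\end{aligned}
\end{equation}

\par \emph{Remark 1}: This proof and the proofs in \cite{krsl,mcc,li} rest on the same elementary facts: $J(W)\le J(W_0)$, the boundedness and monotonicity of the loss, and the triangle inequality. The earlier proofs need four estimates of sums, namely for the inliers at $W$, the outliers at $W$, the inliers at $W_0$ and the outliers at $W_0$. The radius $\xi$ must be supplied in advance so that these estimates cancel. Here the four sums do not occur, and the outliers need no treatment of their own. The bounds on the noise and on the input are applied to one sample only, after it has been selected. The constant is then read off: $q=N/M-1$ is the largest increase of loss that this sample can suffer.

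\par \emph{Remark 2}: The set $\{W:J(W)\le J(W_0)\}$ is closed, nonempty and, by Theorem 1, bounded. Thus $W_{MKRSL}$ exists. Corollary 1 of \cite{krsl} is the same bound \eqref{eq:xi}, rewritten in terms of the ratio $\beta$ of the two sides of \eqref{eq:band} by means of $\kappa_\sigma(\varepsilon_v)=(1-\frac1\lambda\log A)^{1/\beta^2}$.

\subsection{Extension to Weight Vectors}
The selection step works for any set of $M$ indices, so the set may depend on $W$.

\par \emph{Corollary 1}: Let $m\ge1$, let $c,\varepsilon_v>0$, and let $M$ be an integer with $N/2<M<N$. Suppose that for every unit vector $u\in\mathbb{R}^m$, at least $M$ indices satisfy both $|v(i)|\le\varepsilon_v$ and $|u^TX(i)|\ge c$. Define $q$, $A$, $B$ and $\xi$ with this $M$. If \eqref{eq:band} holds, then every $W$ with $J(W)\le J(W_0)$ satisfies $\|W-W_0\|_2\le\xi$.

\par \emph{Proof}: Write $W-W_0=\|W-W_0\|_2\,u$ with $u$ a unit vector. In the proof of Theorem 1, select $j$ among $M$ indices that the hypothesis provides for $u$. Then $c\|W-W_0\|_2\le|v(j)-e(j)|\le c\,\xi$.\hfill$\blacksquare$

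\par \emph{Remark 3}: Measuring excitation by counting samples in each direction is taken from Bako \cite{bako}. For $m>1$, the number $M$ in Corollary 1 is smaller than the number of low-noise samples.

\subsection{Worst-Case Error for a Scalar Weight}
Theorem 1 compares the estimate only with $W_0$. A global minimizer can be compared with a second weight as well, and this gives the best possible constant in the following sense.

\par \emph{Theorem 2}: Let $m=1$.
\par 1) Under Assumptions 1 and 2 and condition \eqref{eq:band}, every global minimizer satisfies $|W_{MKRSL}-W_0|\le\xi^*$, where
\begin{equation}
\xi^*=\frac1c\left(\ell^{-1}\!\left(\frac{q}{1-\ell(\varepsilon_v)}\right)+\varepsilon_v\right)<\xi.
\end{equation}
\par 2) Fix $\lambda,\sigma,\varepsilon_v,c,b>0$ and a rational $q\in(0,1)$. Suppose either that \eqref{eq:band} holds and $b<\xi^*$, or that \eqref{eq:band} fails. Then, for some $N$, there is a data set satisfying Assumptions 1 and 2 with $(N-M)/M=q$ for which global minimizers exist and all satisfy $|W_{MKRSL}-W_0|>b$.

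\par \emph{Proof}: Both parts are proved in the Appendix.

\par \emph{Remark 4}: Condition \eqref{eq:band} is therefore necessary and sufficient for a finite error bound that holds for all sample sizes with a given $q$. It can be written as $M/N>1/(2-\ell(\varepsilon_v))$, which has the form of the threshold for location estimates in \cite{huber,klooster}. The examples in part 2) use many samples and inputs of very different magnitudes. We do not claim that $\xi^*$ is optimal for a fixed $N$, or when the inputs are also bounded above.

\section{CONCLUSION}
The scalar robustness theorem for the MKRSL criterion follows from one pigeonhole step. If a weight costs no more than the true one, then some inlier has its normalized loss increased by at most $(N-M)/M$, and this inlier gives the bound of \cite{krsl} exactly. The same step applies to weight vectors under a direction-wise excitation condition. For a scalar weight, a separate argument identifies the smallest error bound valid for all sample sizes with a given fraction of outliers.

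\appendices
\section{PROOF OF THEOREM 2}
Put $g=1-\ell$, $\gamma=g(\varepsilon_v)\in(0,1)$ and
\begin{equation}
S(W)=\sum_{i=1}^N g\big(d(i)-WX(i)\big).
\end{equation}
The minimizers of $J$ are the maximizers of $S$, and \eqref{eq:band} is equivalent to $q<\gamma$.

\par \emph{Proof of 1)}: With $z=\lambda\kappa_\sigma(t)$ we have $g(t)=(1-\exp(-z))/(1-\exp(-\lambda))$, and so
\begin{equation}
-\frac{g'(t)}{g(t)}=\frac{t}{\sigma^2}\cdot\frac{z}{\exp(z)-1}.
\end{equation}
For $t\ge0$ both factors are nonnegative and increase with $t$, since $z$ decreases. Thus $-\log g$ is convex on $[0,\infty)$. It vanishes at $0$, so it is superadditive, that is,
\begin{equation}\label{eq:sub}
g(s+t)\le g(s)g(t),\qquad s,t\ge0.
\end{equation}

\par Let $W$ maximize $S$, and put $r=c|W-W_0|-\varepsilon_v$. We may assume $r>0$, since otherwise $|W-W_0|\le\xi^*$ already holds. Let $W_1$ be the point between $W_0$ and $W$ at distance $\varepsilon_v/c$ from $W_0$, so that $|W-W_1|=r/c$. For $i\in I$, the point $d(i)/X(i)$ is within $\varepsilon_v/c$ of $W_0$. Hence $W_1$ lies between this point and $W$, and
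\begin{equation}
|d(i)-WX(i)|\ge r+|d(i)-W_1X(i)|.
\end{equation}
Applying \eqref{eq:sub} to the inliers and $0<g\le1$ to the outliers, and then using maximality, we obtain
\begin{equation}
\begin{aligned}
S(W)&\le g(r)S(W_1)+N-M\\
&\le g(r)S(W)+N-M.
\end{aligned}
\end{equation}
Since $S(W)\ge S(W_0)\ge M\gamma$, this gives $\ell(r)\le(N-M)/S(W)\le q/\gamma$, which is the bound $|W-W_0|\le\xi^*$. Finally $\xi^*<\xi$, because
\begin{equation}
\ell(\varepsilon_v)+q-q/\gamma=(1-\gamma)(1-q/\gamma)>0.
\end{equation}

\par \emph{Proof of 2)}: In both cases we can choose $r>0$ such that $\gamma\ell(r)<q$ and $\Delta=r+\varepsilon_v>cb$. Fix a positive integer $M$ for which $qM$ is an integer and
\begin{equation}\label{eq:margin}
M\big(q-\gamma\ell(r)\big)>2.
\end{equation}
Put $N=M+qM$, $K=\lfloor\gamma M\rfloor$ and $W_0=0$. For $L>1$, take the following pairs $(X(i),v(i))$:
\begin{itemize}
\item $K$ copies of $(c,\varepsilon_v)$;
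\item the pairs $(cL^{2k},\varepsilon_v)$ for $k=1,\dots,M-K$;
\item $qM$ copies of $(cL,L\Delta)$.
\end{itemize}
The first two groups are exactly the inliers, so Assumptions 1 and 2 hold. Placing all outliers at one high-leverage point is customary in maximum bias calculations \cite{myz}. With $w=cW$, we have $S(W)=T(w)+qM\,g(L(\Delta-w))$, where
\begin{equation}
T(w)=Kg(\varepsilon_v-w)+\sum_{k=1}^{M-K}g(\varepsilon_v-L^{2k}w).
\end{equation}
The function $S$ is positive, continuous and vanishes at infinity, so it attains its maximum.

\par Let $L\to\infty$ with $M$ fixed. All $o(1)$ terms below are uniform in $w$. A term $g(\varepsilon_v-t)$ equals $\gamma+o(1)$ if $|t|\le1/L$, equals $o(1)$ if $|t|>L$, and never exceeds $1$. If $|w|>1/L$, then $L^{2k}|w|>L$ for all $k\ge1$, so $T(w)\le K+o(1)$. If $|w|\le1/L$, then at most one of the numbers $L^{2k}|w|$ lies in $(1/L,L]$, so all inliers but at most one contribute at most $\gamma+o(1)$ each. In either case $T(w)\le\gamma M+1+o(1)$.

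\par For $|W|\le b$, the outliers contribute at most $qM\,g(L(\Delta-cb))=o(1)$. Therefore
\begin{equation}
\max_{|W|\le b}S(W)\le\gamma M+1+o(1).
\end{equation}
On the other hand,
\begin{equation}
\begin{aligned}
S(\Delta/c)&\ge Kg(r)+qM\\
&\ge\gamma M-1+M\big(q-\gamma\ell(r)\big).
\end{aligned}
\end{equation}
The last expression does not depend on $L$ and exceeds $\gamma M+1$ by \eqref{eq:margin}. For large $L$, no maximizer of $S$ lies in $[-b,b]$.\hfill$\blacksquare$

\end{document}
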